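# One Sample per State-Action Pair Is Enough: Optimal Tuning of Regularization in Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Planners are regularized when data are sparse, which is also when no data can be spared for choosing the regularizer. Rathnam et al. (2023) therefore chose it to minimize the error of the transition matrix, without a guarantee for the resulting policy. We show that the choice can be made for policy value itself, from the training data, with about one transition per state-action pair. Suppose a Poisson number of transitions, with mean $m$, is sampled from a known design with concentrability $C$. For any $M$ planning algorithms, one tuning rule matches the best of them up to $\tilde O(\sqrt{C\log M/m})$, with polynomial dependence on the horizon, while giving up a vanishing fraction of the data. The algorithms need not be stable, and none of them needs to be accurate. The result holds when the mean number $n$ of samples per pair is at least $\gamma^2$, and this threshold is sharp: below it the optimal rate is $(C/m)^{\log\gamma/\log n}$, up to logarithms. For discount regularization, Dirichlet priors and state-action-specific shrinkage, a small random perturbation makes tuning possible in polynomial time.

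## 1 Introduction

A policy planned in an estimated Markov decision process (MDP) often improves if the planner lowers its discount factor or shrinks the estimated transitions toward a prior. Rathnam et al. (2023) showed that these two devices are closely related, and proposed a separate shrinkage weight for each state-action pair. Their weight minimizes the mean squared error of a transition row. They preferred this to cross-validation because a few observations per pair cannot usefully be split, and they noted that a good transition estimate need not give a good policy.

The difference can be large. If every transition probability is at most $c/|S|$, their ideal weight for a pair with $k$ observations is $K/(K+k)$ with $K\ge |S|/c-1$. In a large MDP this discards the data, even if a single observation reveals which action is better.

We ask whether regularization can instead be tuned for the true value of the learned policy when the number of samples per pair stays bounded. In this regime the model, the value functions and the optimal policy are all out of reach. A small validation set does not help either, since its transitions rarely join into long paths.

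Our main contribution is a positive answer for arbitrary planning algorithms (Theorem 3), with a matching lower bound (Theorem 4). Up to logarithms and for fixed $\gamma$ and $n$, the worst-case loss from not knowing the best algorithm is

$$
(C/m)^{1/2}\quad\text{if } n\ge\gamma^2,\qquad\qquad (C/m)^{\log\gamma/\log n}\quad\text{if } n<\gamma^2 .
$$

The proof uses a *leave-path-out* estimator. It joins logged transitions into a path, deletes the path, retrains, and checks whether the retrained policy would have followed it. Such an estimator could have variance exponential in the horizon, because the planner may respond to every deletion in an arbitrary way. Theorem 1 shows that discarding a small random fraction of the training data prevents this for every planner.

We also show that uneven counts, which cause the side effects of discount regularization found by Rathnam et al., are what makes tuning possible. With exactly $k$ samples at every pair, the loss from tuning need not vanish however large the MDP is (Proposition 6). Finally, we give a polynomial-time method for regularized certainty-equivalence planners (Theorem 7).

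## 2 Related Works

Jiang et al. (2015) explained the benefit of short planning horizons through the complexity of the induced policy class. Arumugam et al. (2018), Amit et al. (2020) and Rathnam et al. (2023) developed further regularizers and relations among them. We treat all of these as candidates and compete with the best. Minimax analyses of model-based planning (Agarwal et al., 2020; Li et al., 2020) compete with the optimal policy, so their bounds vanish only as the number of samples per pair grows.

Model selection in offline reinforcement learning has mostly been studied through value functions (Farahmand & Szepesvári, 2011; Xie & Jiang, 2021; Zhang & Jiang, 2021; Lee et al., 2022; van der Laan et al., 2026). These guarantees use fixed candidates or separate validation data, and are informative when some candidate has small approximation error. Lee et al. ask whether general hyperparameters, and algorithms not based on Bellman error, can also be selected. Nie et al. (2022) recommend averaging over many splits of a set of trajectories and prove a benefit on an example. Our bound compares policy values directly, has leading constant one, and contains no approximation term.

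The closest work is that of Gupta & Kallus (2022). They tune shrinkage across many separate one-step problems with Poisson sample sizes, using a leave-one-out identity. Our estimator extends that identity to paths. In an MDP the decisions are coupled, and the main task is to stop errors from multiplying over the horizon.

Several other ingredients are borrowed. Stitching logged transitions appears in Fonteneau et al. (2013), and controlling state marginals instead of path weights in Xie et al. (2019), both for a fixed policy. Cross-validation by Poisson thinning appears in Brown et al. (2013). Soloff et al. (2024) showed that subsampling stabilizes any algorithm, and Lemma 1(ii) is a version of that fact. The proof of Theorem 3 combines posterior sampling, an information budget and minimax duality, as in Russo & Van Roy (2016) and Bubeck et al. (2015).

## 3 Background and Notation

**Markov Decision Process.** The MDP has finite state and action sets $S,A$, known rewards $R\in[0,1]$, a known initial distribution $\mu$, discount $\gamma\in(0,1)$, and unknown transitions $T$. Put $H=1/(1-\gamma)$. We write $x=(s,a)$ for a pair and $z=(x,s')$ for a transition. A stationary policy $\pi$ has true value functions $V^\pi,Q^\pi$ and value $J(\pi)=\sum_s\mu(s)V^\pi(s)$.

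**Data.** The dataset $D$ is a multiset in which the transitions $z$ have independent Poisson counts with means $\Lambda(z)=\lambda(x)T(z)$. The rates $\lambda(x)>0$ are known, and $m=\sum_x\lambda(x)$. Equivalently, we observe a Poisson$(m)$ number of i.i.d. transitions. Constant $\lambda$ gives the uniform sampling used by Rathnam et al., with a Poisson total.

We write $\Pi_\theta$ and $\mathbb E_\theta$ for the law and expectation when the means are $\theta\Lambda$. *Thinning* from level $\theta$ to level $\theta'\le\theta$ keeps each observation independently with probability $\theta'/\theta$. It turns $\Pi_\theta$ into $\Pi_{\theta'}$.

**Coverage.** Let $\ell(s)=\min_a\lambda(s,a)$. The class $\mathcal M(\kappa,n)$ consists of the instances, of any size, such that for all $x$ and $s$,

$$
\mu(s)\le\kappa\ell(s),\qquad T(x,s)\le\kappa\ell(s),\qquad \sum_{s'}\frac{T(x,s')}{\ell(s')}\le\frac1n. \tag{1}
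$$

The number $C=\kappa m\ge1$ is the one-step concentrability coefficient of Munos (2003) and Xie & Jiang (2021). Under uniform sampling, $n$ is the mean count per pair. If in addition all probabilities are at most $c/|S|$, we can take $C=c|A|$.

**Planners and Tuners.** A *planner* $\mathcal A$ is any randomized map from datasets to policies. Its value at level $\theta$ is $J_\theta(\mathcal A)=\mathbb E_\theta J(\mathcal A(D))$. Given planners $\mathcal A_1,\dots,\mathcal A_M$, a *tuner* observes $D\sim\Pi_1$, chooses an index $j$ and a subset $D_0$ of the data, and deploys $\hat\pi=\mathcal A_j(D_0)$.

**Poisson Identities.** We use the multivariate Mecke equation (Last & Penrose, 2017, Theorem 4.4). Summing over ordered tuples of distinct observations, it states that

$$
\mathbb E_\theta\sum_{z_1,\dots,z_t\in D} g(D-z_{1:t},z_{1:t})=\sum_{z_1,\dots,z_t}\ \prod_{i}\theta\Lambda(z_i)\ \mathbb E_\theta\, g(D,z_{1:t}). \tag{2}
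$$

All functions below grow at most polynomially in $|D|$, so all moments are finite. Define

$$
\nabla_zf(D)=f(D+z)-f(D),\qquad \|u\|_\theta^2=\mathbb E_\theta\sum_x \frac{u(D,x)^2}{\lambda(x)},
$$

$$
\Xi_\theta(h)=\sum_{z\in D}h(D-z,z)-\sum_z\theta\Lambda(z)h(D,z).
$$

Let $K_{\theta',\theta}f(D)$ be the mean of $f$ over thinnings of $D$ from level $\theta$ to level $\theta'$. By Jensen's inequality, $K_{\theta',\theta}$ is a contraction from $L^2(\Pi_{\theta'})$ to $L^2(\Pi_\theta)$.

**Lemma 1.** *Let $\theta=\theta'+\eta$ with $\theta',\eta>0$, and let $K=K_{\theta',\theta}$.*

*(i)* $\displaystyle \mathbb E_\theta\,\Xi_\theta(h)^2=\sum_z\theta\Lambda(z)\,\mathbb E_\theta h(z)^2+\sum_{z,z'}\theta^2\Lambda(z)\Lambda(z')\,\mathbb E_\theta[\nabla_{z'}h(z)\,\nabla_zh(z')]$.

*(ii)* $\displaystyle\sum_z\theta\Lambda(z)\,\mathbb E_\theta(\nabla_zKf)^2\le(\theta'/\eta)\,\mathbb E_{\theta'}f^2$.

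*(iii) If $|f(D,z)|\le u(D,x)$ and $h(\cdot,z)=Kf(\cdot,z)/(\theta\lambda(x))$, then $\mathbb E_\theta\,\Xi_\theta(h)^2\le\|u\|_{\theta'}^2/\eta$.*

Part (i) is the classical Kabanov–Skorohod isometry. Appendix A proves all three parts.

## 4 A Common Form: The Value of a Planner as a Sum over Logged Paths

Fix a planner $\mathcal A$ and a training level $\theta_0>0$. For $\theta\ge\theta_0$, let $\mathcal A^\theta(D)$ be the random policy obtained by thinning $D$ from $\theta$ to $\theta_0$ and running $\mathcal A$.

A *logged path* of length $t$ is a tuple of distinct observations $z_i=(x_{i-1},s_i)$, $i=1,\dots,t$, where $x_i=(s_i,a_i)$. A path of length zero is a state. For $x=(s,a)$ and a bounded function $\phi$ of the policy, set $a_t=a$ and define

$$
U_t^\theta[\phi](D,x)=\sum_{\substack{\text{logged paths }z_{1:t}\\ \text{with } s_t=s}}\ \frac{\mu(s_0)}{\prod_{i<t}\theta\lambda(x_i)}\ \mathbb E_{\pi\sim\mathcal A^\theta(D-z_{1:t})}\Big[\phi(\pi)\prod_{i\le t}\pi(a_i|s_i)\Big]. \tag{3}
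$$

Write $u_t^\theta=U_t^\theta[1]$. This can be computed without knowing $T$. It has three properties.

**Planting.** Draw $D'\sim\Pi_\theta$ and $\pi\sim\mathcal A^\theta(D')$, and run $\pi$ in the true MDP to obtain $z_1,z_2,\dots$. By Eq. (2), for every bounded $f$,

$$
\mathbb E_\theta\sum_xU_t^\theta[\phi](D,x)f(D,x)=\mathbb E\big[\phi(\pi)f(D'+z_{1:t},x_t)\big]. \tag{4}
$$

Thus $u_t^\theta$ is unbiased for the true occupancy of the learned policy at time $t$.

**Consistency.** Under thinning from $\theta$ to $\theta'$, a path survives with probability $(\theta'/\theta)^t$, and the other observations are thinned independently. Hence

$$
U_t^\theta[\phi]=K_{\theta',\theta}\,U_t^{\theta'}[\phi]\qquad(\theta_0\le\theta'\le\theta). \tag{5}
$$

**Recursion.** Separating the last transition of each path gives, for functions $\phi_a$ of the policy,

$$
\sum_aU_{t+1}^\theta[\phi_a](D,(s,a))=\sum_{z=(x,s)\in D}\frac{U_t^\theta\big[\sum_a\pi(a|s)\phi_a\big](D-z,x)}{\theta\lambda(x)}. \tag{6}
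$$

## 5 Evaluating Any Planner on Its Own Training Data

### 5.1 Second-Moment Theorem and Proof

The estimator thins the data once. By Eq. (5), the analysis may divide that thinning into $L$ parts and spend one at each time step.

**Theorem 1.** *Consider any planner and any instance in $\mathcal M(\kappa,n)$. Let $L\ge1$ be an integer and suppose $\theta-\theta_0\ge\kappa L^5$. Put $\eta=(\theta-\theta_0)/L$, $\theta_t=\theta_0+t\eta$ and $\beta=\max\{1,(\theta_0n)^{-1/2}\}$. Then, for $0\le t\le L$,*

$$
\|u_t^\theta\|_\theta\le\|u_t^{\theta_t}\|_{\theta_t}\le15L\beta^t\sqrt\kappa .
$$

*Proof.* The first inequality follows from Eq. (5) and contraction. For the second, let

$$
b_t=\|u_t^{\theta_t}\|_{\theta_t},\qquad w_t^2=\mathbb E_{\theta_t}\Big(\sum_xu_t^{\theta_t}(x)\Big)^2 .
$$

We (1) bound the growth of $w_t$, (2) bound the growth of $b_t$, and (3) solve the two inequalities together. In the first two steps, write $\vartheta=\theta_{t+1}$ and $v=u_t^{\vartheta}=K_{\theta_t,\vartheta}u_t^{\theta_t}$. By contraction, $\|v\|_\vartheta\le b_t$ and $\mathbb E_\vartheta(\sum_xv(x))^2\le w_t^2$.

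**(1)** Let $h(D,z)=v(D,x)/(\vartheta\lambda(x))$. By Eq. (6),
$$\sum_xu_{t+1}^\vartheta(x)=\sum_xv(x)+\Xi_\vartheta(h).$$
Lemma 1(iii) gives

$$
w_{t+1}\le w_t+b_t/\sqrt\eta. \tag{7}
$$

**(2)** Let $h_s$ equal $h$ on transitions that end at $s$, and zero on all others. By Eq. (6),

$$
\sum_au_{t+1}^\vartheta(s,a)=\sum_xv(x)T(x,s)+\Xi_\vartheta(h_s).
$$

Since $u_{t+1}^\vartheta\ge0$, the quantity $b_{t+1}$ is at most the norm of the left side under $f\mapsto(\mathbb E_\vartheta\sum_sf(s)^2/\ell(s))^{1/2}$. We bound the two terms on the right in this norm.

By Eq. (1), $\sum_xv(x)T(x,s)/\ell(s)\le\kappa\sum_xv(x)$. So the first term has squared norm at most $\kappa w_t^2$.

For the second term we apply Lemma 1(i). Its single sum contributes

$$
\sum_x\frac{\mathbb E_\vartheta v(x)^2}{\vartheta\lambda(x)}\sum_s\frac{T(x,s)}{\ell(s)}\le\frac{b_t^2}{\vartheta n}\le\beta^2b_t^2 .
$$

Its double sum contributes

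$$
\sum_s\frac1{\ell(s)}\sum_{x,x'}T(x,s)T(x',s)\,\mathbb E_\vartheta\big[\nabla_{(x',s)}v(x)\,\nabla_{(x,s)}v(x')\big].
$$

Only pairs of transitions with a common endpoint appear here, and this gains a factor $\kappa$. Use $2pq\le\frac{\lambda(x')}{\lambda(x)}p^2+\frac{\lambda(x)}{\lambda(x')}q^2$, the symmetry between $x$ and $x'$, and $T(x,s)/\ell(s)\le\kappa$. The contribution is at most

$$
\kappa\sum_x\frac1{\lambda(x)}\sum_{z'}\Lambda(z')\,\mathbb E_\vartheta(\nabla_{z'}v(x))^2\le\frac\kappa\eta\, b_t^2,
$$

by Lemma 1(ii). Therefore

$$
b_{t+1}\le\sqrt\kappa\,w_t+\big(\beta+\sqrt{\kappa/\eta}\big)b_t. \tag{8}
$$

**(3)** The hypothesis says that $\sqrt{\kappa/\eta}\le L^{-2}$. Let $\Phi_t=b_t/\sqrt\kappa+Lw_t$. Eqs. (7) and (8) give

$$
\Phi_{t+1}\le(\beta+2/L)\,b_t/\sqrt\kappa+(L+1)w_t\le\beta(1+2/L)\Phi_t .
$$

Also $w_0=1$ and $b_0^2\le\sum_s\mu(s)^2/\ell(s)\le\kappa$, so $\Phi_0\le2L$. Hence $\Phi_t\le2e^2L\beta^t\le15L\beta^t$. ∎

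### 5.2 The Leave-Path-Out Estimator

Define the estimator and its target by

$$
\hat J(D)=\sum_{t<L}\gamma^t\sum_xu_t^\theta(D,x)R(x),\qquad \bar J(D)=\mathbb E\big[J(\mathcal A^\theta(D))\mid D\big].
$$

The target is the true value of running the planner on a random thinning of the observed data. For a *slack* $\delta\in(0,1/2]$, put

$$
\Gamma=\max\Big\{1,\ \frac{\gamma}{\sqrt{(1-\delta)n}}\Big\}.
$$

Thus $\Gamma=1$ when $(1-\delta)n\ge\gamma^2$, and $\gamma\beta\le\Gamma$ when $\theta_0\ge1-\delta$.

**Theorem 2.** *Under the hypotheses of Theorem 1, if $\theta_0\ge1-\delta$, then*

$$
\mathbb E_\theta|\hat J-\bar J|\le H\Big[\gamma^L+15\,\Gamma^L\sqrt{\kappa L^5/(\theta-\theta_0)}\Big].
$$

*Proof.* We (1) write the error as a sum of Bellman residuals and (2) bound each residual at its own level.

**(1)** For any level $\vartheta\ge\theta_0$, let

$$
Y_t^\vartheta=\sum_xU_t^\vartheta[Q^\pi(x)](x),\qquad E_t^\vartheta=Y_{t+1}^\vartheta-\sum_{x,s}T(x,s)\,U_t^\vartheta[V^\pi(s)](x).
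$$

Then $Y_0^\theta=\bar J$. The Bellman equation gives $\sum_xu_t^\theta(x)R(x)=Y_t^\theta-\gamma Y_{t+1}^\theta+\gamma E_t^\theta$. Summing over $t$,

$$
\hat J-\bar J=-\gamma^LY_L^\theta+\sum_{t<L}\gamma^{t+1}E_t^\theta .
$$

Here $Y_L^\theta\ge0$, and $\mathbb E_\theta Y_L^\theta\le H$ by Eq. (4).

**(2)** Let $\vartheta=\theta_{t+1}$. By Eq. (6), $E_t^\vartheta=\Xi_\vartheta(h)$ with
$$h(D,(x,s))=U_t^\vartheta[V^\pi(s)](D,x)/(\vartheta\lambda(x)).$$
Since $0\le U_t^{\theta_t}[V^\pi(s)]\le Hu_t^{\theta_t}$, Eq. (5) and Lemma 1(iii) bound the $L^2$ norm of $E_t^\vartheta$ by $Hb_t/\sqrt\eta$. The same bound holds for $E_t^\theta=K_{\vartheta,\theta}E_t^\vartheta$. Apply Theorem 1 and sum over $t$. ∎

## 6 Tuning without a Validation Set

We now state the main result.

**Theorem 3.** *Fix the known quantities $S,A,R,\mu,\lambda,\gamma$, numbers $\kappa,n>0$, an integer $L\ge1$, and arbitrary planners $\mathcal A_1,\dots,\mathcal A_M$.*

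*(a) For each $\delta\in(0,1/2]$ there is a tuner such that, for every $T$ satisfying Eq. (1),*

$$
\mathbb EJ(\hat\pi)\ge\max_jJ_{1-\delta}(\mathcal A_j)-H\Big[\gamma^L+15\,\Gamma^L\sqrt{\frac{CL^4(L+\log M)}{\delta m}}\Big].
$$

*(b) If $n\ge\gamma^2$, there is a tuner that competes with the planners trained on all the data: for every such $T$,*

$$
\mathbb EJ(\hat\pi)\ge\max_jJ_1(\mathcal A_j)-H\Big[\gamma^L+16\,\frac{\sqrt{CL^4(L+\log M)}}{m^{1/4}}\Big].
$$

Taking $L=\lceil H\log m\rceil$ makes $\gamma^L\le1/m$.

*Proof.* We (1) reduce to a prior on the MDP and its best planner, (2) compute how much one more observation reveals about that planner, (3) bound the loss of posterior sampling by this quantity, and (4) bound the quantity itself.

**(1)** A tuner assigns to each dataset a distribution on a finite set. The tuners therefore form a compact convex set in the product topology. For each pair $(T,j)$, the shortfall against $\mathcal A_j$ is affine in the tuner, and it is continuous by dominated convergence.

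By the minimax theorem and the finite intersection property, it suffices to find, for each finitely supported prior on pairs $(T,j)$, a tuner whose average shortfall obeys the bound. Fix such a prior.

**(2)** Let $\bar T(D,x)$ and $\bar T_j(D,x)$ be the posterior means of $T(x,\cdot)$ given $D$ and given $(D,j)$. The likelihood is proportional to $\prod_{z\in D}T(z)$, so these do not depend on the level. Let $f_j(D,x)$ be their total variation distance.

Let $I_k$ be the mutual information between $j$ and $k$ transitions drawn i.i.d. from $\Lambda/m$. It is nondecreasing in $k$ and at most $\log M$. Put $I(\theta)=\mathbb EI_N$, where $N\sim\text{Poisson}(\theta m)$. Differentiation, the chain rule and Pinsker's inequality give

$$
I'(\theta)=m\,\mathbb E[I_{N+1}-I_N]=\mathbb E\sum_x\lambda(x)\,\mathrm{KL}\big(\bar T_j(D,x)\,\|\,\bar T(D,x)\big)\ge2\,\mathbb E\sum_x\lambda(x)f_j(D,x)^2. \tag{9}
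$$

The last two expectations are over the prior and $D\sim\Pi_\theta$.

**(3)** Put $\theta_0=1-\delta$, and let $\theta\le1$ satisfy $\theta-\theta_0\ge\kappa L^5$. The tuner thins its data to level $\theta$, obtaining $D$. It draws $j'$ from the posterior of $j$ given $D$ and deploys $\pi'\sim\mathcal A_{j'}^\theta(D)$. We compare it with an oracle that deploys $\pi\sim\mathcal A_j^\theta(D)$.

The triples $(D,j',\pi')$ and $(D,j,\pi)$ have the same law, so couple them to be equal. Integrate out $T$ separately in the two experiments. After a trajectory $z_{1:t}$ and a pair $x_t$, the next state has law $\bar T_j(D+z_{1:t},x_t)$ for the oracle. For the tuner it has law $\bar T(D+z_{1:t},x_t)$, because $(j',\pi')$ is independent of $T$ given $D$.

Couple the two trajectories maximally at each step. The probability that they first differ at $s_{t+1}$ is at most $\mathbb Ef_j(D+z_{1:t},x_t)$, computed under the oracle. Condition on $(T,j)$ and apply Eq. (4), Cauchy–Schwarz and Theorem 1. Then average over the prior using Jensen's inequality and Eq. (9). This gives

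$$
\mathbb Ef_j(D+z_{1:t},x_t)\le15L\beta^t\sqrt{\kappa I'(\theta)/2}.
$$

A first difference at $s_{t+1}$ costs at most $\gamma^{t+1}H$. The average shortfall against $J_{1-\delta}(\mathcal A_j)$ is therefore at most

$$
H\Big[\gamma^L+15L^2\Gamma^L\sqrt{\kappa I'(\theta)/2}\Big]. \tag{10}
$$

**(4)** For (a), we may assume $2\kappa L^5\le\delta$, since otherwise the claimed error exceeds $H$. Because $0\le I\le\log M$, some $\theta\in[1-\delta/2,1]$ has $I'(\theta)\le2\log M/\delta$. Substituting this in Eq. (10) proves (a).

For (b), let $r=\sqrt{CL^4(L+\log M)}/m^{1/4}$. We may assume $r<1/16$. Take $\theta=1$ and $\delta=\kappa L^5$. Then $\delta\sqrt m\le r^2$ and $\sqrt m\ge L$, so $\delta L\le1/2$ and $\Gamma^L\le\sqrt2$.

Every atom of the Poisson$(m)$ law is at most $m^{-1/2}$. The first equality in Eq. (9) thus gives $I'(1)\le\sqrt m\log M$, and Eq. (10) is at most $H(\gamma^L+15r)$.

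Finally, the Hellinger bound shows that Poisson laws with means $m$ and $(1-\delta)m$ are within total variation $\sqrt m-\sqrt{(1-\delta)m}\le\delta\sqrt m$. Hence $|J_1(\mathcal A_j)-J_{1-\delta}(\mathcal A_j)|\le Hr$, which proves (b). ∎

**An Explicit Tuner.** The minimax step can be avoided at the cost of further logarithms in $M$. Given two planners, compute $\hat J$ for each and run the one with the larger estimate on a fresh thinning. This loses at most twice the error in Theorem 2.

The combined procedure is itself a planner, so Theorem 2 applies to it again. Run a knockout tournament with $k=\lceil\log_2M\rceil$ rounds, raising the level by $\delta/k$ in each round. By induction on the rounds,

$$
\mathbb EJ(\hat\pi)\ge\max_jJ_{1-\delta}(\mathcal A_j)-2kH\Big[\gamma^L+15\,\Gamma^L\sqrt{k\kappa L^5/\delta}\Big].
$$

If $\delta/k<\kappa L^5$, this bound holds trivially. The tournament requires no knowledge of $\kappa$ or $n$.

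## 7 Limits of Tuning

### 7.1 The Threshold Is Sharp

**Theorem 4.** *Let $\kappa\le\min\{1,1/n\}$. Consider any procedure that outputs a policy from the data and the known quantities. There is a uniformly sampled instance in $\mathcal M(\kappa,n)$, with two planners that ignore the data, on which the procedure falls short of the better planner by at least $\gamma\sqrt\kappa/32$. If $n<\gamma^2$, there is such an instance with shortfall at least*

$$
\gamma^3\kappa^\alpha/24,\qquad \alpha=\log\gamma/\log n<1/2 .
$$

The proof is in Appendix B.

**Corollary 5.** *Fix $\gamma$, $n$ and $M\ge2$, and let $\kappa\to0$. With a slack $\delta$ of order $1/\log(1/\kappa)$, the minimax shortfall over $\mathcal M(\kappa,n)$ and all lists of $M$ planners is, up to logarithmic factors, $\kappa^{1/2}$ if $n\ge\gamma^2$ and $\kappa^{\log\gamma/\log n}$ if $n<\gamma^2$.*

*Proof.* The lower bounds are Theorem 4. For the upper bounds, take $\delta=1/L$ in Theorem 3(a), so that $(1-\delta)^{-L/2}\le2$.

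If $n\ge\gamma^2$, let $L=\lceil H\log(1/\kappa)\rceil$. Then $\gamma^L\le\kappa$ and $\Gamma^L\le2$.

If $n<\gamma^2$, let $L=\lceil\log\kappa/\log n\rceil$. Then $\gamma^L\le\kappa^\alpha$ and $\Gamma^L\sqrt\kappa\le2\gamma^L/\sqrt n$. ∎

### 7.2 A Small Validation Set Fails

Under uniform sampling, a held-out fraction $\delta$ of the data is a dataset for the class $\mathcal M(\kappa/\delta,\delta n)$. Suppose $\delta n<\gamma^2$ and $\kappa\le\delta$. By Theorem 4, any rule that selects from the candidate policies using only this set has worst-case shortfall at least

$$
\frac{\gamma^3}{24}\,(\kappa/\delta)^{\log\gamma/\log(\delta n)} .
$$

For fixed $\delta n<1$, reaching a small fixed shortfall then requires $1/\kappa$ exponential in $H$. When $(1-\delta)n\ge1$, Theorem 3(a) reaches it against the same benchmark with $1/\kappa$ polynomial in $H$. The concern of Rathnam et al. about splitting sparse data is therefore correct for a single split.

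### 7.3 Equal Counts Make Tuning Impossible

**Proposition 6.** *Suppose exactly $k\ge1$ transitions are observed at every pair. There is $c_k>0$ with the following property. For every $N$ there are two planners, and a family of MDPs whose initial and transition probabilities are all at most $1/N$, such that every procedure falls short of the better planner by at least $\gamma c_k$ on some member of the family.*

The proof is in Appendix B. Under Poisson counts with the same mean $k$, the same MDPs have $\kappa\le 1/N$ and bounded $C$, so the shortfall in Theorem 3(b) tends to zero as $N$ grows.

## 8 Discussion

**Extension to Polynomial Time.** For an arbitrary planner, Eq. (3) may require exponentially many training runs. The planners that motivated this work are easier.

Call a planner *local* if it builds a model with rewards in $[0,1]$ and substochastic transitions, where the entries at each state depend on the data only through the transitions logged from that state. This covers discount regularization, Dirichlet priors, epsilon-greedy regularization, and the plug-in weights of Rathnam et al. Let $\hat Q$ be the optimal action values of the model. The *$\zeta$-perturbed* planner plays $\arg\max_a[\hat Q(s,a)+\omega(s,a)]$, where the entries of the seed $\omega$ are i.i.d. uniform on $[0,\zeta]$.

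More generally, suppose a planner returns a deterministic policy $\pi^D$ once its seed is fixed. Let $\nu=\ell/\sum_s\ell(s)$, and define its *instability* by

$$
\sigma=\sup_{1/2\le\theta\le1}\Pr\big(\pi^{D+Z}(s)\ne\pi^D(s)\big),
$$

where the seed, $D\sim\Pi_\theta$, $Z\sim\Lambda/m$ and $s\sim\nu$ are independent.

**Theorem 7.** *There is an absolute constant $c$ such that the following holds on $\mathcal M(\kappa,n)$ for $n\ge1$ and $0<\varepsilon<1/2$.*

*(a) If $\sigma$ and $1/m$ are at most $(\varepsilon/CH)^c$, then $J(\pi^D)$ can be estimated from $D\sim\Pi_1$ with mean absolute error at most $\varepsilon$, using at most $(|S|CH/\varepsilon)^c$ planner calls in expectation.*

*(b) Under uniform sampling, every $\zeta$-perturbed local planner satisfies*

$$
\sigma\le\frac{|A|^2H^2(3+2\log|S|)}{\zeta|S|}.
$$

The proof is in Appendix C. Choosing the largest of $M$ such estimates loses at most $2M\varepsilon$ in expectation against the best of the $M$ policies, each trained on all the data.

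**Limitations.** We assume independent transitions from a known design, and Eq. (1) is informative only when each transition is spread over states with many observations in total. The bounds therefore say little about very small MDPs, or about deterministic MDPs with bounded counts.

The second construction in Theorem 4 has far more than $1/\kappa$ states. It shows that the threshold is sharp for bounds in terms of $C/m$, but it leaves open a lower threshold when $C$ itself is bounded. We do not know whether the exponent $1/4$ in Theorem 3(b) is optimal. The powers of $H$ have not been optimized, and we report no experiments.

## 9 Conclusion

About one sample per state-action pair is too little to learn an MDP. Under the coverage condition (1), it is enough to choose nearly optimally among any finite list of ways to plan in it. Deleting paths and retraining gives an accurate estimate of true policy value for every planner, once a small part of the data is randomly discarded. The resulting root-$m$ guarantee holds down to $\gamma^2$ samples per pair and fails below that level.

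## A Proof of Lemma 1

**(i)** Write $\Xi_\theta(h)=X-X'$, where $X$ is the sum over observations. By Eq. (2),

$$
\mathbb EX^2=\sum_z\theta\Lambda(z)\,\mathbb Eh(D,z)^2+\sum_{z,z'}\theta^2\Lambda(z)\Lambda(z')\,\mathbb E[h(D+z',z)h(D+z,z')],
$$

$$
\mathbb EXX'=\sum_{z,z'}\theta^2\Lambda(z)\Lambda(z')\,\mathbb E[h(D,z)h(D+z,z')].
$$

Expand $\mathbb E(X-X')^2$ and symmetrize the cross term.

**(ii)** By Eq. (2), the left side equals $\mathbb E_\theta\sum_{z\in D}(Kf(D)-Kf(D-z))^2$. Condition on $D$. Let $\rho=\theta'/\theta$, let $\chi_z$ indicate that observation $z$ is kept, and let $F$ be the value of $f$ on the kept data. Then

$$
Kf(D)-Kf(D-z)=\mathbb EF-\mathbb E[F\mid\chi_z=0]=\frac{\operatorname{Cov}(F,\chi_z)}{1-\rho}.
$$

The $\chi_z$ are independent, so Bessel's inequality gives $\sum_z\operatorname{Cov}(F,\chi_z)^2\le\rho(1-\rho)\mathbb EF^2$. Average over $D$ and use $\rho/(1-\rho)=\theta'/\eta$.

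**(iii)** In part (i), bound the product $\nabla_{z'}h(z)\nabla_zh(z')$ by the mean of the two squares. Contraction and part (ii) then give

$$
\mathbb E_\theta\,\Xi_\theta(h)^2\le\Big(1+\frac{\theta'}\eta\Big)\sum_z\frac{\theta\Lambda(z)}{(\theta\lambda(x))^2}\,\mathbb E_{\theta'}f(z)^2\le\frac{\|u\|_{\theta'}^2}{\eta}.\qquad∎
$$

## B Lower Bound Constructions

All three constructions have actions $\{+,-\}$ and a uniform initial distribution on $N$ start states. They also have a *sink*, consisting of $N$ states with zero reward that move uniformly among themselves. A move to a set always selects a uniform element of it.

### B.1 Proof of Theorem 4

Let $\lambda\equiv n$ and $N=\lceil1/(n\kappa)\rceil\le2/(n\kappa)$. Any instance whose probabilities are all at most $1/N$ belongs to $\mathcal M(\kappa,n)$. The two planners play $+$ and $-$, respectively, at the start states, and both play $+$ elsewhere. A hidden sign $j$ determines which is better.

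**The First Bound.** Add a set of $N$ states that pay reward 1 and then move to the sink. From a start state, action $j$ reaches this set with probability $1/2+\Delta$ and action $-j$ reaches it with probability $1/2-\Delta$. Otherwise the move is to the sink. Take $\Delta=\sqrt\kappa/16$.

The KL divergence between the two data laws is at most $2Nn\cdot16\Delta^2\le1/4$, so their total variation distance is below $1/2$. For some $j$, the procedure therefore plays the wrong start action with probability at least $1/4$. Its shortfall is at least $2\gamma\Delta/4=\gamma\sqrt\kappa/32$.

**The Second Bound.** We (1) construct a layered MDP, (2) show that its data reveal little about $j$, and (3) compute the shortfall.

**(1)** Let $L\ge2$ be the least integer with $2Nn^{L-1}\le1/8$. Layer 1 has $N$ states labeled $+$ and $N$ labeled $-$. Start action $b$ moves to those labeled $b$, and these states have hidden sign $bj$.

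For $2\le t\le L$, layer $t$ has $g^t$ states with independent fair signs. In a layer $t<L$, action $+$ moves to the states of the same sign in layer $t+1$. Action $-$ moves to the sink, as do both actions in layer $L$. The reward is 1 at the positive states of layer $L$ and 0 elsewhere. The procedure is given this reward function.

We let $g\to\infty$ with everything else fixed. With probability $1-o(1)$, every sign class has at least $N$ states, so the instance belongs to $\mathcal M(\kappa,n)$. Moves to an empty class are redirected to the sink.

**(2)** Let $G_1$ be layer 1, and let $G_{t+1}$ be the set of endpoints of logged action-$+$ transitions from $G_t$. Let $P_j$ be the joint law of the data and the reward function. Define $P_0$ in the same way, except that the logged action-$+$ transitions from $G_t$ choose a uniform state of the next layer, regardless of sign. The law $P_0$ does not depend on $j$.

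We couple $P_j$ and $P_0$ layer by layer, so that the logged transitions agree and the signs in layer $t$ agree outside $G_t$. Suppose this has been done up to layer $t$. Use the same counts at every pair. The number $k$ of action-$+$ transitions from $G_t$ is bounded in probability as $g\to\infty$.

Under $P_0$, draw the signs of layer $t+1$ and the $k$ uniform endpoints. Form a second sign assignment by overwriting the sign of each endpoint with the $P_j$-sign of its source. The endpoints are distinct with probability $1-o(1)$. In that case, the probability of the overwritten configuration divided by its probability under $P_j$ is
$$\prod_{i\le k}\frac{2N_i}{g^{t+1}},$$
where $N_i$ is the size of the sign class of endpoint $i$. This ratio tends to 1 in probability. The overwritten configuration can therefore be coupled to the one under $P_j$ with failure probability $o(1)$.

There remain $O_P(g^t)$ action-$+$ transitions from outside $G_t$. Each has the same source sign in both experiments, and its two target distributions differ by $O_P(g^{-t-1})$ in total variation. These transitions can all be coupled with failure probability $o(1)$, which completes the induction.

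If $G_L$ is empty, the reward functions also agree. Since $\mathbb E|G_L|\le2Nn^{L-1}\le1/8$, we obtain $\mathrm{TV}(P_j,P_0)\le1/8+o(1)$.

**(3)** For uniform $j$, the procedure plays the wrong start action with probability at least $3/8-o(1)$. The better planner has value $\gamma^L$, no policy has more, and the wrong action earns nothing. For large $g$, some instance in the class therefore has shortfall at least $\gamma^L/4$.

By minimality of $L$, we have $n^L>n^2/(16N)\ge n^3\kappa/32$. Since $n^\alpha=\gamma$ and $\alpha<1/2$, it follows that $\gamma^L\ge\gamma^3\kappa^\alpha/\sqrt{32}$. This proves the bound. ∎

### B.2 Proof of Proposition 6

Use the states of the first construction. At start state $s$, action $+$ reaches the rewarding set with probability $p_s$ and the sink otherwise. Action $-$ pays $\gamma r$, where $r=(k+1)/(k+2)$, and moves to the sink.

Consider two priors under which the $p_s$ are i.i.d. with densities $1\pm P_{k+1}(2p-1)$, where $P_{k+1}$ is the Legendre polynomial. Their first $k$ moments agree, so they give the same law to the data. Moreover,

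$$
\mathbb E_\pm[p^k(p-r)]=\pm2c_k,\qquad 2c_k:=\int_0^1p^{k+1}P_{k+1}(2p-1)\,dp>0 .
$$

Let the two planners be the Bayes rules for these priors. Let $q$ be the probability that a given procedure plays $+$ at a uniform start state, given that all $k$ observations of action $+$ there reached the rewarding set. The value of $q$ is the same under both priors.

The Bayes shortfall is at least $2\gamma c_k(1-q)$ under the first prior and at least $2\gamma c_kq$ under the second. One of these is at least $\gamma c_k$. ∎

## C Polynomial-Time Evaluation

### C.1 Algorithm

Fix the planner's seed. Call a logged path $z_{1:t}$ *valid* if $\pi^{D-z_{1:t}}(s_i)=a_i$ for every $i<t$.

**Algorithm 1: One Run of Path Search**

1. Draw $s_0\sim\mu$ and create one particle holding the empty path at $s_0$.
2. For each particle of length $t<L-1$, and each unused observation $(x,s')$ leaving its last state, create an independent Poisson$(1/\lambda(x))$ number of copies of the extended path. Keep the copies that are valid, and repeat this step for them.
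3. Return $X=\sum_{\text{particles}}\gamma^tR\big(s_t,\pi^{D-z_{1:t}}(s_t)\big)$.

The estimate is the mean of $X$ over $N_{\rm run}$ independent runs.

### C.2 Proof of Theorem 7(a)

It suffices to obtain error $O(H\varepsilon)$, since $\varepsilon$ can then be rescaled. Set

$$
L=\lceil H\log(1/\varepsilon)\rceil,\qquad\delta=\kappa L^5/\varepsilon^2,\qquad p=C^2L^6\sigma/\varepsilon^2 .
$$

The hypothesis on $m$ ensures $\delta L\le1/2$. Theorems 1 and 2 therefore apply with $\theta_0=1-\delta$ and $\theta=1$, and $\beta^L,\Gamma^L\le2$. Thinning is used only in the analysis.

We (1) compare the planner with its thinned version, (2) bound the weight that the search misses, (3) bound its variance, and (4) count its calls. By Eq. (1), each state of a true trajectory has conditional law at most $\kappa\ell\le C\nu$. Also $\nu\le\kappa\ell$, so Theorem 1 applies with initial distribution $\nu$ as well.

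**(1)** Add observations continuously from level $1-\delta$ to level 1. The expected number of changes of action at $s\sim\nu$ is at most $\delta m\sigma$. Hence the thinned and unthinned policies disagree on one of the first $L$ states of a trajectory with probability at most $LC\delta m\sigma=p$.

Consider a true trajectory of $\pi^{D'}$, where $D'\sim\Pi_1$, started from $\mu$ or $\nu$. Let $f\in[0,1]$ be a function that may depend on the seed. For each seed apply Eq. (4), Cauchy–Schwarz and Theorem 1, and then average over the seed. For $k<L$ this gives

$$
\mathbb Ef(D'+z_{1:k},x_k)\le p+30L\Big(\kappa\,\mathbb E_1\sum_x\lambda(x)f(D,x)\Big)^{1/2}. \tag{11}
$$

Let $\hat J_0$ be the leave-path-out estimator without thinning. By Eq. (2), at each length $t<L$, the expected $\ell^1$ distance between the thinned and unthinned path weights is at most $2p$. Thus $\mathbb E|\hat J_0-\hat J|\le2Hp$. Similarly, $\mathbb E|\bar J-J(\pi^D)|\le H(p+\varepsilon)$. Applying Theorem 2 for each seed yields

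$$
\mathbb E|\hat J_0-J(\pi^D)|\le H(32\varepsilon+3p). \tag{12}
$$

**(2)** Call a path *persistent* if all its prefixes, including itself, are valid. Given $D$ and the seed, the expected number of particles on a persistent path equals its weight $\mu(s_0)/\prod_{i<t}\lambda(x_i)$ in $\hat J_0$. Other paths carry no particles.

By Eq. (2), the expected weight of the valid, nonpersistent paths of length $t$ is the probability that a true trajectory of $\pi^{D'}$ is not persistent in $D'+z_{1:t}$. On that event there are indices $l<i\le k<t$ with

$$
\pi^{D'+z_{i+1:k+1}}(s_l)\ne\pi^{D'+z_{i+1:k}}(s_l).
$$

Given $D'$ and the seed, the law of $(s_l,s_i)$ is at most $C^2\nu\otimes\nu$, and the later trajectory depends on the past only through $s_i$. At the cost of a factor $C^2$, we may thus replace $s_l$ by an independent draw from $\nu$ and start the later trajectory from $\nu$.

Apply Eq. (11), where $f(D,x)$ is the probability that adding a fresh transition from $x$ changes the action at $s\sim\nu$. Since $\mathbb E_1\sum_x\lambda(x)f\le m\sigma$, the missed weight at each length is at most

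$$
q_1=L^3C^2\big(p+30L\sqrt{C\sigma}\big).
$$

**(3)** Let $F(D)$ be the sum of $1/\prod_{i<t}\lambda(x_i)$ over all valid paths of length $t<L$, from all starting states. By Eq. (2), $\mathbb E_1F=L|S|$. For a threshold $\tau$, call $z_{1:t}$ *light* if $F(D-z_{1:i})\le\tau$ for all $0\le i\le t$.

For each $i$, dominate the law of $s_i$ by $C\nu$, and apply Eq. (11) to $f=\mathbf 1\{F>\tau\}$ together with Markov's inequality. The expected weight of the valid paths of length $t$ that are not light is at most

$$
q_2=LC\big(p+30L\sqrt{CL|S|/\tau}\big).
$$

Now condition on $D$ and the seed, and keep only the light particles. Let $N_z$ count a particle at path $z$ together with its light descendants. A valid extension of $z$ gives a valid path in $D-z$, so $\mathbb EN_z\le F(D-z)\le\tau$. The compound Poisson variance formula gives

$$
\mathbb EN_z^2=(\mathbb EN_z)^2+\sum_{z'}\frac{\mathbb EN_{z'}^2}{\lambda(x')},
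$$

where $z'$ ranges over the light, valid one-step extensions of $z$, and $x'$ is the pair of the added transition. Unrolling this recursion bounds the second moment at a root by $\tau^2$ times its expected number of light particles, hence by $\tau^3$.

The light part of $X$ therefore has conditional variance at most $\tau^3$. Its conditional mean differs from $\hat J_0$ by at most $H(q_1+q_2)$ in expectation. The rest of $X$ is nonnegative and has mean at most $Hq_2$. Together with Eq. (12), the total error is at most

$$
H(32\varepsilon+3p+q_1+2q_2)+\sqrt{\tau^3/N_{\rm run}} .
$$

Choose $\tau=C^3L^5|S|/\varepsilon^2$ and $N_{\rm run}=\lceil\tau^3/\varepsilon^2\rceil$. Under the hypothesis on $\sigma$, the error is $O(H\varepsilon)$.

**(4)** Each proposed particle costs one planner call. Let $D'(s,a)$ be the number of observations at $(s,a)$. By Eq. (2), the expected number of proposals of length $t+1$ is at most

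$$
\mathbb E\sum_a\frac{D'(s_t,a)}{\lambda(s_t,a)}\le\sum_s\kappa\ell(s)|A|\le C .
$$

Each run therefore makes at most $1+LC$ calls in expectation. ∎

### C.3 Proof of Theorem 7(b)

Let $\hat Q^D$ be the optimal action values of the model built from $D$. Start that model at $x$ and follow an optimal policy. Let $d_x^D(y)$ be the expected discounted number of visits to state $y$, including time zero. Then $\sum_yd_x^D(y)\le H$.

If $z$ starts at $y$, the models for $D$ and $D\pm z$ differ only at $y$. Following the same policy in both gives

$$
\hat Q^D(x)-\hat Q^{D\pm z}(x)\le H\,d_x^D(y).
$$

Let $N_y$ count the observations starting at $y$. Use this inequality directly for the negative part of $\nabla_z\hat Q(x)$, and after Eq. (2) for the positive part. This gives

$$
\sum_z\Lambda(z)\,\mathbb E_\theta|\nabla_z\hat Q(x)|\le H\,\mathbb E_\theta\sum_yd_x^D(y)\Big(n|A|+\frac{N_y}\theta\Big)\le H^2\big(3n|A|+2\log|S|\big).
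$$

The last step uses $\theta\ge1/2$ and
$$\mathbb E_\theta\max_yN_y\le\log\sum_y\mathbb E_\theta e^{N_y}\le\log|S|+2\theta n|A|.$$
Dividing by $m=n|S||A|$, we obtain $\mathbb E|\nabla_Z\hat Q(x)|\le H^2(3+2\log|S|)/|S|$.

If the action at $s$ changes from $a$ to $b$, then $\omega(s,b)-\omega(s,a)$ lies between the old and new values of $\hat Q(s,a)-\hat Q(s,b)$. This difference of seeds is independent of the data and has density at most $1/\zeta$. Given $D$ and $Z$, the probability of a change is therefore at most

$$
\frac{|A|}{\zeta}\sum_a|\nabla_Z\hat Q(s,a)| .
$$

Taking expectations proves the bound. ∎
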